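\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.} }{\hfill $\Box$\end{trivlist}}
\def\diag{\mathop{\rm diag}}
\def\Re{\mathop{\rm Re}}

\begin{document}
\title{Sharp error bounds for the dynamical systems\\ gradient method with the discrepancy principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The gradient version of the Dynamical Systems Method is studied for equations with a bounded linear operator in a Hilbert space. It is stopped when the residual reaches $C\delta$, where $\delta$ is the noise level and $C\ge1$. For each solution, the worst-case error is proved to be at most $1+C$ times that of ideal stopping, and no smaller factor serves all operators. An explicit error bound is obtained without any source condition. For source sets with a standard concavity property and of order at most 6, the best operator-independent bound is found. After a small change of the spectral filter, the method with $C=1$ has the least possible worst-case error on all spectral source sets simultaneously, among all methods that return zero for data of norm at most $\delta$.
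\end{abstract}

\section{Introduction}

The Dynamical Systems Method (DSM) solves an operator equation by following the trajectory of an evolution problem (see \cite{R}). Its gradient version for linear equations is also known as Showalter's method, or asymptotical regularization. Hoang and Ramm \cite[Theorem 3]{HR} proved that this method converges if it is stopped by the discrepancy principle with a constant $C\in(1,2)$. Our aim is to determine the size of the error, with the best constants.

Let $A$ be a bounded linear operator in a real or complex Hilbert space $H$, let $\mathcal N$ be its null space, and let $T:=A^*A$. Suppose that the equation $Au=f$ is solvable, with minimal-norm solution $y\perp\mathcal N$, and that $\|f_\delta-f\|\le\delta$, $\delta>0$. For $g\in H$ let $u(t;g)$ solve
\begin{equation}\label{flow}
\dot u=-A^*(Au-g),\qquad u(0)=0.
\end{equation}
An initial value $u_0\perp\mathcal N$ is covered by replacing $y,f,f_\delta$ with $y-u_0$, $f-Au_0$, $f_\delta-Au_0$. Fix $C\ge1$ and put
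\begin{equation}\label{dp}
t_\delta:=\inf\{t\ge0:\|Au(t;f_\delta)-f_\delta\|\le C\delta\},\qquad u_\delta:=u(t_\delta;f_\delta).
\end{equation}
If $t_\delta=\infty$, then $u_\delta$ is understood as a limit.

We compare $u_\delta$ with two benchmarks. The first one is the worst-case error of ideal stopping, in which the time is chosen with full knowledge of $y$:
$$
D(y,\delta):=\sup_{\|g-f\|\le\delta}\ \inf_{t\ge0}\|u(t;g)-y\|.
$$

The second benchmark involves all methods. Call a nonempty set $M\subset\mathcal N^\perp$ {\it solid} if $m(T)M\subset M$ for every Borel function $m$ with values in $[0,1]$. Every source set
$$
M_{\varphi,\rho}:=\{\varphi(T)z:\ z\perp\mathcal N,\ \|z\|\le\rho\}
$$
is solid. So are weighted $\ell^p$ balls and sets of sparse vectors in a singular basis of $A$. For an arbitrary map $R:H\to H$, which may depend on $A$ and $\delta$, let
\begin{align*}
\Delta(R,M,\delta)&:=\sup\{\|R(g)-z\|:\ z\in M,\ \|g-Az\|\le\delta\},\\
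\omega(M,\epsilon)&:=\sup\{\|z\|:\ z\in M,\ \|Az\|\le\epsilon\}.
\end{align*}
Call $R$ {\it zero-preserving} if $R(g)=0$ whenever $\|g\|\le\delta$. This property is forced on a method that adapts to the size of the solution. Indeed, if $M$ is solid and bounded, and $\Delta(R,\rho M,\delta)\le K\omega(\rho M,\delta)$ for all $\rho>0$, then one obtains the property by letting $\rho\to0$. The choice $g=Az/2$ shows that
\begin{equation}\label{low}
\Delta(R,M,\delta)\ge\omega(M,2\delta)\quad\text{for every zero-preserving }R.
\end{equation}
For the smallest solid set containing $y$, the modulus $\omega$ becomes
$$
\Omega(y,\epsilon):=\sup\{\|m(T)y\|:\ 0\le m\le1,\ \|Am(T)y\|\le\epsilon\}.
$$

Much is known about rule \eqref{dp} up to constant factors. Its order optimality for $\varphi(\lambda)=\lambda^\nu$ and $C>1$ goes back to Vainikko \cite{V82}, and general source conditions are treated in \cite{NST}, \cite{M}. The classical argument bounds the error by
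\begin{equation}\label{classical}
\Big[(1+C)^{\frac{2\nu}{2\nu+1}}+c_\nu(C-1)^{-\frac1{2\nu+1}}\Big]\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}.
\end{equation}
The critical level $C=1$ was studied in \cite{V83}. At this level \eqref{dp} coincides with the monotone error rule of \cite{TH}; see also \cite{HKPRT}. Comparison with the ideal parameter up to a constant, called quasioptimality, is the subject of \cite{RH}. The order of $D(y,\delta)$ is related to the spectral tail of $y$ in \cite{BDES}. The exactly optimal methods of \cite{MM}, \cite{V87}, \cite{T98} are tuned to a known source set, including its radius.

This paper contains the following results, which to our knowledge are new.
\begin{enumerate}
\item For all $A$, $y$ and $\delta$, one has $\|u_\delta-y\|\le(1+C)D(y,\delta)$ (Theorem~\ref{main}). No smaller factor is valid for all $A$.
\item One has $\|u_\delta-y\|\le\Omega(y,L\delta)$ with an explicit $L$ depending only on $C$ and $S:=\|f\|/\delta$ (Theorem~\ref{main}). Here $L=1+C$ if $\sqrt2S\le e^{2(1+C)}$. For fixed $C$ and $S\to\infty$ one has $L^2=\frac12\ln S+O(1)$, which is sharp up to the term $O(1)$.
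\item For $\nu\le6$ the second term in the brackets in \eqref{classical} can be deleted, and the remaining constant is the best possible one (Theorem~\ref{source}). The theorem also covers logarithmic source sets. The deletion is impossible for large $\nu$.
\item A modification of the filter $e^{-t\lambda}$ by less than $0.02$, stopped at $C=1$, gives equality in \eqref{low} for every $A$, every $\delta$ and every solid $M$ (Theorem~\ref{mod}). This method uses no information about $M$.
\end{enumerate}
We do not claim as new the convergence at $C=1$, or the range $\nu\le\frac12$ in item~3 (see Remark~\ref{credit}). The proofs rely only on the spectral theorem and the polar decomposition.

\section{Results}

Identify $\mathcal N^\perp$ with a space $L^2(\mu)$ on which $T$ acts as multiplication by a bounded function $\lambda>0$. Write $A=UT^{1/2}$, where $U$ maps $\mathcal N^\perp$ isometrically onto the closure of the range of $A$. Then
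$$
f_\delta-f=U\xi+n,\qquad \xi\in L^2(\mu),\quad A^*n=0,\quad \|\xi\|^2+\|n\|^2\le\delta^2.
$$
Put $d:=\sqrt\lambda\,y+\xi$, so that $f_\delta=Ud+n$.

It is convenient to allow any continuous {\it filter} $r:[0,\infty)\to[0,1]$ such that
\begin{equation}\label{filter}
\frac{2-x}{2+x}\le r(x)\le\frac1{1+x},\qquad x\ge0.
\end{equation}
The left inequality is equivalent to $1-r\le x(1+r)/2$, and it implies $1-r\le x$. Let $r_t:=r(t\lambda)$ and $u(t):=(1-r_t)d/\sqrt\lambda$. The function $r(x)=e^{-x}$ satisfies \eqref{filter}, because $\tanh(x/2)\le x/2$ and $e^x\ge1+x$. For this filter $u(t)=u(t;f_\delta)$. For any filter, the error $w(t):=u(t)-y$ and the discrepancy $h(t):=\|Au(t)-f_\delta\|$ are given by
\begin{equation}\label{w}
w(t)=-r_ty+\frac{(1-r_t)\xi}{\sqrt\lambda}=\frac{\xi-r_td}{\sqrt\lambda},\qquad h^2(t)=\|r_td\|^2+\|n\|^2.
\end{equation}

Let $t_\delta:=\inf\{t\ge0:h(t)\le C\delta\}$. By dominated convergence, $h$ is continuous and $h(\infty)=\|n\|\le\delta$. Hence $t_\delta=\infty$ can occur only if $C=1$, $\|n\|=\delta$ and $\xi=0$. In that case $w(t)=-r_ty\to0$, and all the upper bounds below are trivial. If $t_\delta<\infty$, then
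\begin{equation}\label{up}
\|\xi\|\le\delta,\qquad\|r_{t_\delta}d\|\le C\delta.
\end{equation}
If $0<t_\delta<\infty$, then also
\begin{equation}\label{down}
\|r_td\|^2\ge C^2\delta^2-\|n\|^2\ge\|\xi\|^2,\qquad 0\le t\le t_\delta.
\end{equation}

\subsection{Exact data}

The quantity $\Omega(y,\cdot)$ is determined by the exact solution. Let $a_+:=\max(a,0)$ and
$$
J(s):=\int(1-s\lambda)_+|y|^2d\mu .
$$

\begin{thm}\label{dual}
For every $\epsilon>0$ one has
\begin{equation}\label{dualeq}
\Omega^2(y,\epsilon)=\inf_{s>0}\{J(s)+s\epsilon^2\}.
\end{equation}
Moreover, $\lim_{\epsilon\to0}\Omega(y,\epsilon)=0$, $\Omega(y,k\epsilon)\le k\Omega(y,\epsilon)$ for $k\ge1$, and $\Omega(y,\epsilon)\le D(y,\epsilon)$.
\end{thm}

\begin{proof}
We use the Neyman--Pearson argument. If $m=m(\lambda)\in[0,1]$ and $\int\lambda m^2|y|^2d\mu\le\epsilon^2$, then
\begin{equation}\label{np}
\|my\|^2=\int m^2(1-s\lambda)|y|^2d\mu+s\int\lambda m^2|y|^2d\mu\le J(s)+s\epsilon^2.
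\end{equation}
If $\|Ay\|\le\epsilon$, then \eqref{dualeq} follows by taking $m=1$ and $s\to0$. Otherwise there is an $\ell>0$ such that
$$
\int_{\lambda<\ell}\lambda|y|^2d\mu\le\epsilon^2\le\int_{\lambda\le\ell}\lambda|y|^2d\mu.
$$
Take $m=1$ for $\lambda<\ell$ and $m=0$ for $\lambda>\ell$, and choose $m(\ell)\in[0,1]$ so that $\|Am(T)y\|=\epsilon$. Then \eqref{np} is an equality for $s=1/\ell$. This proves \eqref{dualeq}.

The next two assertions follow from \eqref{dualeq} and from $J(\infty)=0$. For the last one, let $m$ be as in \eqref{np} and $g:=f-Am(T)y$. Then $\|g-f\|\le\epsilon$, and for every $t$
$$
|u(t;g)-y|=\big(m+e^{-t\lambda}(1-m)\big)|y|\ge m|y|.
$$
Thus $D(y,\epsilon)\ge\|my\|$.
\end{proof}

\subsection{Noisy data $f_\delta$}

We do not split the error into an approximation part and a noise part, since this would spoil the constants. Instead we prove two inequalities which contain the residual. The first will be combined with \eqref{up} and the second with \eqref{down}.

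\begin{thm}\label{two}
Let the filter $r$ satisfy \eqref{filter}.

{\rm(a)} If $c>0$, $s>0$ and $0\le t\le2(1+c)s$, then
\begin{equation}\label{early}
\|w(t)\|^2\le J(s)+s(1+c)\Big(\|\xi\|^2+\frac{\|r_td\|^2}{c}\Big).
\end{equation}

{\rm(b)} For $x>0$ let $G(x):=x(1-r^2(x))-(1-r(x))^2$ and $W(x):=x^2r^2(x)/G(x)$. Then $G>0$, $W\le r$, and for $t>0$
\begin{equation}\label{late}
\|w(t)\|^2\le\int W(t\lambda)|y|^2d\mu+t\big(\|\xi\|^2-\|r_td\|^2\big).
\end{equation}
\end{thm}

\begin{proof}
We argue pointwise, with $x:=t\lambda$, $r:=r(x)$, $q:=1-r$ and $b:=d-\xi=\sqrt\lambda\,y$.

(a) Let $\theta:=s\lambda$. By \eqref{filter} and the assumption on $t$,
\begin{equation}\label{cond}
q\le\tfrac12x(1+r)\le\theta(1+c)(1+r).
\end{equation}
We claim that
\begin{equation}\label{pt1}
|\xi-rd|^2\le(1-\theta)_+|b|^2+\theta(1+c)\big(|\xi|^2+|rd|^2/c\big).
\end{equation}
With $z:=\xi+rd/c$ one has the identities
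\begin{align*}
(1+c)\big(|\xi|^2+|rd|^2/c\big)&=|\xi-rd|^2+c|z|^2,\\
|b|^2-|\xi-rd|^2&=q\big[(1+r+2r/c)|d|^2-2\Re(z\bar d)\big].
\end{align*}
The first identity gives \eqref{pt1} for $\theta\ge1$. For $\theta<1$ put $a:=(1-\theta)q\ge0$. The right side of \eqref{pt1} minus the left side equals
$$
a(1+r+2r/c)|d|^2-2a\Re(z\bar d)+c\theta|z|^2.
$$
This form is nonnegative if $a\le\theta\big(c(1+r)+2r\big)$. Adding $\theta q$ to both sides turns this condition into $q\le\theta(1+c)(1+r)$, which holds by \eqref{cond}. So \eqref{pt1} is true. Dividing it by $\lambda$ and integrating gives \eqref{early}.

(b) By \eqref{filter} one has $q>0$, $xr\le q\le x$ and $x(1+r)\ge2q$. Therefore
$$
G=q\big(x(1+r)-q\big)\ge q^2>0,\qquad G-x^2r=(x-q)(q-xr)\ge0.
$$
The second relation gives $W\le r$. Next, $\xi-rd=q\xi-rb$ and $d=b+\xi$, so
\begin{align*}
|\xi-rd|^2+x|rd|^2-x|\xi|^2
&=r^2(1+x)|b|^2+2r(xr-q)\Re(b\bar\xi)-G|\xi|^2\\
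&\le r^2\Big(1+x+\frac{(xr-q)^2}{G}\Big)|b|^2=W|b|^2.
\end{align*}
In the last step we used the identity $(1+x)G+(xr-q)^2=x^2$. Division by $\lambda$ and integration give \eqref{late}.
\end{proof}

\begin{rem}\label{credit}{\rm
Inequality \eqref{late} with the larger weight $r$ in place of $W$ is of a type known from the study of the critical level; cf.\ \cite{V83}. Together with the interpolation inequality, it already yields \eqref{holder} below for $\nu\le\frac12$. Bounding a worst-case error by a combination of quadratic constraints is a standard idea in optimal recovery \cite{MM}. The step that leads beyond this is the pairing of \eqref{late} with \eqref{early}.
}\end{rem}

For $r(x)=e^{-x}$ we shall need the bounds
\begin{equation}\label{W}
W(x)\le1-\frac x4\quad(0<x\le2),\qquad W(x)\le V(x):=(x+2)e^{-2x}\quad(x\ge2).
\end{equation}
The first holds since $W\le1/(1+x)\le1-x/4$ for $x\le3$. The second holds since
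$$
G(x)=x-1+e^{-x}\big(2-(1+x)e^{-x}\big)\ge x-1
$$
and $x^2\le(x-1)(x+2)$ for $x\ge2$. The function $V$ is decreasing and convex on $[2,\infty)$, and $V(2)=4e^{-4}<1/13$.

\subsection{Discrepancy principle}

In this subsection $r(x)=e^{-x}$, and $R_C$ denotes the method $f_\delta\mapsto u_\delta$ given by \eqref{flow}, \eqref{dp}. With $S=\|f\|/\delta$ and $\ln0:=-\infty$, define
\begin{equation}\label{L}
c:=\max\Big\{C,\ \tfrac12\ln(\sqrt2S)-1\Big\},\qquad L:=\sqrt{(1+c)\big(1+C^2/c\big)}.
\end{equation}

\begin{thm}\label{main}
Let $C\ge1$ and $\|f_\delta-f\|\le\delta$.

{\rm(a)} Either $t_\delta<\infty$, or $C=1$ and $u_\delta=y$. If $t_\delta<\infty$ and $\|f_\delta\|>C\delta$, then $t_\delta$ is the only root of $h(t)=C\delta$.

{\rm(b)} One has
\begin{equation}\label{oracle}
\|u_\delta-y\|\le\min\big\{D(y,(1+C)\delta),\ (1+C)D(y,\delta)\big\}.
\end{equation}

{\rm(c)} One has
\begin{equation}\label{univ}
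\|u_\delta-y\|\le\Omega(y,L\delta).
\end{equation}
In particular, $u_\delta\to y$ as $\delta\to0$, uniformly with respect to $f_\delta$.

{\rm(d)} If $M$ is solid and $\sqrt2\,\|Az\|\le e^{2(1+C)}\delta$ for all $z\in M$, then
$$
\Delta(R_C,M,\delta)=\omega(M,(1+C)\delta).
$$
\end{thm}

\begin{proof}
(a) The alternative was established after \eqref{w}. If $\|f_\delta\|>C\delta$, then $d\ne0$, because $\|n\|\le\delta$. By \eqref{w}, $h$ is then strictly decreasing, so the root is unique. In the proofs of (b) and (c) we may assume that $t_\delta<\infty$.

(b) First we recall the monotonicity of the error; cf.\ \cite{TH}, \cite{HR}. Since $\dot w=\sqrt\lambda\,r_td$, relations \eqref{w} and \eqref{down} give
\begin{equation}\label{mono}
\frac12\frac{d}{dt}\|w(t)\|^2=\Re\langle r_td,\xi-r_td\rangle\le\|r_td\|\big(\|\xi\|-\|r_td\|\big)\le0,\qquad 0<t<t_\delta.
\end{equation}

Let us construct data for which the {\it whole} trajectory stays at distance at least $\|w(t_\delta)\|$ from $y$. Let $\zeta:=y/|y|$ where $y\ne0$, and $\zeta:=1$ elsewhere. Put
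$$
a:=|\xi|+|r_{t_\delta}d|,\qquad g:=f-U(\zeta a).
$$
By \eqref{up}, $\|g-f\|\le(1+C)\delta$. Formula \eqref{w}, applied to the noise $-\zeta a$, gives
$$
F_t:=|u(t;g)-y|=r_t|y|+(1-r_t)\frac a{\sqrt\lambda}.
$$
The two expressions for $w$ in \eqref{w} show that, pointwise,
\begin{equation}\label{dom}
F_t\ge|w(t)|\quad\text{for all }t\ge0,\qquad \frac a{\sqrt\lambda}\ge|w(t_\delta)|.
\end{equation}
If $t\le t_\delta$, then $\|F_t\|\ge\|w(t)\|\ge\|w(t_\delta)\|$ by \eqref{mono}. If $t>t_\delta$, put $\beta:=e^{-(t-t_\delta)\lambda}\in(0,1)$. Then, by \eqref{dom},
$$
F_t=\beta F_{t_\delta}+(1-\beta)\frac a{\sqrt\lambda}\ge|w(t_\delta)|.
$$
Hence $D(y,(1+C)\delta)\ge\inf_t\|F_t\|\ge\|w(t_\delta)\|$.

Now replace $a$ by $a/(1+C)$ in the definition of $g$. Then $\|g-f\|\le\delta$, and the new error is pointwise at least $F_t/(1+C)$. Thus $D(y,\delta)\ge\|w(t_\delta)\|/(1+C)$, and \eqref{oracle} follows.

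(c) By Theorem~\ref{dual} it suffices to show that
\begin{equation}\label{goal}
\|w(t_\delta)\|^2\le J(s)+sL^2\delta^2\qquad\text{for every }s>0.
\end{equation}
If $t_\delta\le2(1+c)s$, this follows from \eqref{early}, \eqref{up} and \eqref{L}.

Suppose that $X:=t_\delta/s>2(1+c)$. Then $X>4$. We claim that
\begin{equation}\label{WX}
W(x)\le\Big(1-\frac xX\Big)_++\frac xXV(X),\qquad x>0.
\end{equation}
For $x\le2$ this follows from \eqref{W}. On $[2,X]$ the right side is affine. It exceeds $\frac12>V(2)$ at $x=2$ and equals $V(X)$ at $x=X$, so it majorizes the convex function $V\ge W$. For $x\ge X$ one has $W(x)\le V(X)\le xV(X)/X$. This proves \eqref{WX}.

Since $t_\delta\lambda/X=s\lambda$ and $\int\lambda|y|^2d\mu=S^2\delta^2$, inequalities \eqref{late}, \eqref{down} and \eqref{WX} yield
$$
\|w(t_\delta)\|^2\le J(s)+sV(X)S^2\delta^2.
$$
By \eqref{L}, $2S^2\le e^{4(1+c)}$. Consequently,
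$$
V(X)S^2\le2(c+2)e^{-4(1+c)}S^2\le c+2\le c+1+C^2+C^2/c=L^2.
$$
This proves \eqref{goal} and \eqref{univ}. As $\delta\to0$ one has $L^2=O(\ln(1/\delta))$, so $L\delta\to0$, and convergence follows from Theorem~\ref{dual}.

(d) For $y\in M$ one has $c=C$ and $L=1+C$. Also $\Omega(y,\epsilon)\le\omega(M,\epsilon)$, since $M$ is solid. So (c) gives the upper bound. Conversely, let $z\in M$, $\|Az\|\le(1+C)\delta$, and $g:=\frac{C}{1+C}Az$. Then $\|g-Az\|\le\delta$ and $\|g\|\le C\delta$, so $R_C(g)=0$. Therefore
\begin{equation}\label{lowC}
\Delta(R_C,M,\delta)\ge\omega(M,(1+C)\delta).
\end{equation}
Note that \eqref{lowC} holds without the restriction on $\|Az\|$ made in (d).
\end{proof}

\begin{rem}{\rm
The factor $L$ grows very slowly. For $C=1$ one has $L=2$ if $S\le38$, $L<2.04$ if $S\le10^2$, and $L<2.88$ if $S\le10^6$.
}\end{rem}

On the usual source sets the factor $1+C$ can be kept at all noise levels. Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and strictly increasing, with $\varphi(0+)=0$. Define the increasing function $\psi$ on $(0,\infty)$ by
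$$
\psi\big(\lambda\varphi^2(\lambda)\big)=\varphi^2(\lambda).
$$
Concavity of $\psi$ is the standard assumption in this setting; see \cite{T98}, \cite{NST}.

\begin{thm}\label{source}
Assume that $\psi$ is concave and $\varphi(\lambda)/\lambda^6$ is nonincreasing. Then, for all $C\ge1$ and $\rho,\delta>0$,
\begin{equation}\label{src}
\Delta(R_C,M_{\varphi,\rho},\delta)\le\rho\varphi(\lambda_*),\qquad\text{where}\quad\rho\sqrt{\lambda_*}\,\varphi(\lambda_*)=(1+C)\delta.
\end{equation}
If $\lambda_*$ is in the spectrum of $T$, then both sides of this inequality equal $\omega(M_{\varphi,\rho},(1+C)\delta)$. In that case, for $C=1$, no zero-preserving method has a smaller worst-case error on $M_{\varphi,\rho}$.
\end{thm}

\begin{proof}
Put $\epsilon:=(1+C)\delta$ and $\eta:=\epsilon^2/\rho^2$, so that $\psi(\eta)=\varphi^2(\lambda_*)$. Let $s$ be the slope of a supporting line of $\psi$ at $\eta$, and let $B:=\psi(\eta)-s\eta$. One has $s>0$, since $\psi$ is strictly increasing. By concavity,
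\begin{equation}\label{B}
\varphi^2(\lambda)(1-s\lambda)\le B,\qquad\lambda>0.
\end{equation}
In particular $B>0$. For $y\in M_{\varphi,\rho}$ it follows that $J(s)\le\rho^2B$.

If $t_\delta\le4s$, then \eqref{early} with $c=C$ and \eqref{up} give
$$
\|w(t_\delta)\|^2\le\rho^2B+s\epsilon^2=\rho^2\psi(\eta).
$$
Let $4s<t_\delta<\infty$. By \eqref{late}, \eqref{down} and the inequality $B\le\psi(\eta)$, it is enough to prove that
\begin{equation}\label{phiW}
\varphi^2(\lambda)W(t_\delta\lambda)\le B,\qquad\lambda>0.
\end{equation}
Write $\theta:=s\lambda$ and $x:=t_\delta\lambda>4\theta$.

Suppose that $\theta\le12/13$. By \eqref{W}, either $W(x)\le1-x/4\le1-\theta$, or $W(x)\le V(2)<1/13\le1-\theta$. Thus \eqref{phiW} follows from \eqref{B}.

Suppose that $\theta>12/13$. The growth assumption on $\varphi$, and \eqref{B} at the point $12/(13s)$, give
$$
\varphi^2(\lambda)\le\Big(\frac{13\theta}{12}\Big)^{12}\varphi^2\Big(\frac{12}{13s}\Big)\le13e\,\theta^{12}B.
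$$
Since $4\theta>2$, one has $W(x)\le V(4\theta)\le8\theta e^{-8\theta}$. Therefore
$$
\varphi^2(\lambda)W(x)\le104e\,\theta^{13}e^{-8\theta}B\le104e\Big(\frac{13}{8e}\Big)^{13}B<283\,(0.6)^{13}B<B.
$$
This proves \eqref{phiW} and \eqref{src}.

If $\lambda_*$ is in the spectrum of $T$, take unit vectors $v_j$ whose spectral supports shrink to $\lambda_*$, and let $z_j:=\rho\varphi(T)v_j$. Then $\|z_j\|\to\rho\varphi(\lambda_*)$ and $\|Az_j\|\to\epsilon$. Multiplying $z_j$ by $\min\{1,\epsilon/\|Az_j\|\}$, one gets $\omega(M_{\varphi,\rho},\epsilon)\ge\rho\varphi(\lambda_*)$. The remaining assertions follow from \eqref{src}, \eqref{lowC} and \eqref{low}.
\end{proof}

For $\varphi(\lambda)=\lambda^\nu$ one has $\psi(\eta)=\eta^{2\nu/(2\nu+1)}$. So, if $y=T^\nu z$, $\|z\|\le\rho$ and $0<\nu\le6$, then
\begin{equation}\label{holder}
\|u_\delta-y\|\le(1+C)^{\frac{2\nu}{2\nu+1}}\rho^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}.
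\end{equation}

\begin{rem}{\rm
Theorem~\ref{source} covers logarithmic smoothness of any order $p>0$. Let $\ell_0\ge\max\{1,p/6\}$. Put $\varphi(\lambda)=(\ln(1/\lambda))^{-p}$ for $\lambda\le e^{-\ell_0}$, and continue $\varphi$ continuously as a multiple of $\lambda^{p/\ell_0}$. With $\ell:=\max\{\ln(1/\lambda),\ell_0\}$ one has $\lambda\varphi'/\varphi=p/\ell\le6$. The function $1/\psi'(\lambda\varphi^2(\lambda))=\lambda(1+\ell/(2p))$ increases with $\lambda$, so $\psi$ is concave.
}\end{rem}

\section{Computing an optimal approximation}

The logarithm in \eqref{L} and the restriction on $\nu$ have the same cause: components with large $t\lambda$ never leave the residual completely. Let us remove them by using the filter
\begin{equation}\label{rt}
\tilde r(x):=\min\{e^{-x},(1-x/4)_+\}.
\end{equation}
The function $e^{-x}-1+x/4$ is convex, so its maximum on $[0,4]$ is attained at an endpoint. Hence $0\le e^{-x}-\tilde r(x)\le e^{-4}<0.02$ for all $x\ge0$. Define
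$$
\tilde u(t):=k_t(T)A^*f_\delta,\qquad k_t(\lambda):=\frac{1-\tilde r(t\lambda)}{\lambda},\quad k_t(0):=t.
$$
Let $\tilde u_\delta=\tilde R_C(f_\delta)$ be obtained by applying rule \eqref{dp} to $\tilde u(t)$.

\begin{thm}\label{mod}
If $C\ge1$ and $\|f_\delta-f\|\le\delta$, then
\begin{equation}\label{modeq}
\|\tilde u_\delta-y\|\le\Omega(y,(1+C)\delta)\le(1+C)D(y,\delta).
\end{equation}
For every solid set $M$ and every $\delta>0$ one has $\Delta(\tilde R_C,M,\delta)=\omega(M,(1+C)\delta)$. In particular,
\begin{equation}\label{minimax}
\Delta(\tilde R_1,M,\delta)=\omega(M,2\delta)=\min_R\Delta(R,M,\delta),
\end{equation}
where the minimum is taken over all zero-preserving maps $R$, including those that depend on $M$.
\end{thm}

\begin{proof}
The filter $\tilde r$ satisfies \eqref{filter}. Indeed, $e^{-x}$ does, and $(1-x/4)(2+x)\ge2-x$ on $[0,2]$, while for $x>2$ the lower bound in \eqref{filter} is negative. So \eqref{w}--\eqref{down} and Theorem~\ref{two} apply with $r=\tilde r$, and we may assume that the stopping time $t_\delta$ is finite.

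Fix $s>0$. If $t_\delta\le4s$, then \eqref{early} with $c=C$ and \eqref{up} give
$$
\|\tilde u_\delta-y\|^2\le J(s)+s(1+C)^2\delta^2.
$$
If $t_\delta>4s$, then
$$
W(t_\delta\lambda)\le\tilde r(t_\delta\lambda)\le(1-t_\delta\lambda/4)_+\le(1-s\lambda)_+,
$$
and \eqref{late}, \eqref{down} give $\|\tilde u_\delta-y\|^2\le J(s)$. Taking the infimum over $s$ and using Theorem~\ref{dual}, one obtains \eqref{modeq}.

For a solid $M$, \eqref{modeq} implies $\Delta(\tilde R_C,M,\delta)\le\omega(M,(1+C)\delta)$. Since $\tilde R_C(g)=0$ for $\|g\|\le C\delta$, the opposite inequality is proved exactly as \eqref{lowC}. Finally, $\tilde R_1$ is zero-preserving, so \eqref{low} gives \eqref{minimax}.
\end{proof}

In \cite{HR} the solution of \eqref{flow} is computed from a spectral decomposition of the matrix $A$. The same decomposition yields $\tilde u_\delta$. Let $Ae_j=\sigma_je_j'$, where $\{e_j\}$ and $\{e_j'\}$ are orthonormal bases and $\sigma_j\ge0$, and let $\beta_j:=\langle f_\delta,e_j'\rangle$. Then
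$$
\tilde u(t)=\sum_{\sigma_j>0}\frac{1-\tilde r(t\sigma_j^2)}{\sigma_j}\,\beta_je_j,\qquad
\|A\tilde u(t)-f_\delta\|^2=\sum_j\tilde r^2(t\sigma_j^2)|\beta_j|^2.
$$
The last sum is continuous and nonincreasing in $t$, so a finite stopping time can be located by bisection.

\section{Examples}

The examples below show that the constants in Theorem~\ref{main} are sharp, and that Theorem~\ref{source} needs a restriction on the order. In all of them $\delta=1$.

\subsection{The factor $1+C$}

Let $H=\mathbb R$ and $A=1$. Since $u(t;g)\to g$, one has $D(y,1)\le1$. For $y>1+C$ and $f_\delta=y-1$, rule \eqref{dp} gives $u_\delta=f_\delta-C$. The error equals $1+C$, so the factor $1+C$ in front of $D(y,\delta)$ in \eqref{oracle} cannot be reduced.

Restricting attention to ill-posed problems does not help. Let $A=1\oplus\varepsilon A_0$, where $A_0$ is an injective compact operator of norm one in $\ell^2$, and let $y=(y_1,0)$, $f_\delta=(y_1-1,0)$, $y_1>1+C$. The error is again $1+C$. For $t=1/\varepsilon$ one has $(1-e^{-t\lambda})/\sqrt\lambda\le1$ both at $\lambda=1$ and for $\lambda\le\varepsilon^2$. Hence $D(y,1)\le1+y_1e^{-1/\varepsilon}\to1$ as $\varepsilon\to0$.

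No other method improves on the factor $2$ obtained for $C=1$. Suppose that $A=1$ and $|R(g)-y|\le KD(y,1)$ whenever $|g-y|\le1$. Since $D(0,1)=0$, one has $R(1)=0$. The choice $y=2$, $g=1$ then gives $K\ge2$.

\subsection{The growth of $L$}

Fix $S>C$, and suppose that \eqref{univ} holds with a number $L'$ in place of $L$ for all problems with $\|f\|/\delta=S$. Let
$$
A=\diag(1,\sqrt\varepsilon),\qquad f=\big(b,-\tfrac12\big),\qquad f_\delta=\big(b,\tfrac12\big),\qquad b:=\sqrt{S^2-\tfrac14}.
$$
The stopping time solves $b^2e^{-2t}+\frac14e^{-2\varepsilon t}=C^2$. As $\varepsilon\to0$, it tends to
$$
t_0=\frac12\ln\frac{S^2-1/4}{C^2-1/4}\ge\ln\frac SC.
$$
By \eqref{w},
$$
\|u_\delta-y\|^2=b^2e^{-2t_\delta}+\frac{(1-\frac12e^{-\varepsilon t_\delta})^2}{\varepsilon}
=C^2-\frac14+\frac1{4\varepsilon}+\frac{t_0}2+o(1).
$$
On the other hand, \eqref{dualeq} with $s=1$ gives $\Omega^2(y,L')\le L'^2+\frac1{4\varepsilon}-\frac14$. Therefore
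$$
L'^2\ge C^2+\tfrac12\ln(S/C).
$$
For large $S$, formula \eqref{L} reads $L^2=C^2+\frac12\ln(\sqrt2S)+C^2/c$. Thus $L^2$ is optimal up to an additive constant depending only on $C$. In particular, the first inequality in \eqref{modeq} is false in general for the unmodified flow.

\subsection{Source conditions of high order}

Let $k:=\nu+\frac12$, $A=\diag(\sqrt k,1)$ and $\rho:=\sqrt{C^2-e^{-2}}\,(e/k)^k$. Take $y=T^\nu(\rho,0)$, so that $f=(\rho k^k,0)$, and $f_\delta=f+(0,1)$. Then
$$
h^2(1)=\rho^2k^{2k}e^{-2k}+e^{-2}=C^2.
$$
Hence $t_\delta=1$, and the second component of the error equals $1-e^{-1}$. The right side of \eqref{holder} is at most $(1+C)\sqrt{e/k}$. Since $e/(1-e^{-1})^2<7$, inequality \eqref{holder} fails for $\nu\ge7(1+C)^2$.

\section{Concluding remarks}

The convergence theorem of \cite{HR} has been strengthened to error bounds that hold for every $C\ge1$, every solution and every noise level. In the worst case over the noise, the discrepancy principle loses at most the factor $1+C$ against ideal stopping, and this factor is attained. With $C=1$, the gradient flow is exactly optimal among zero-preserving methods in the situations described in Theorems~\ref{main}(d) and~\ref{source}. With the filter \eqref{rt} it has this property on every solid set.

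We have not determined the largest order up to which \eqref{holder} holds for the unmodified flow. For $C=1$ it lies between $6$ and $28$.

\end{document}
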